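# Hyperbolic distance and the optimal number of Schulz iterations with variable coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many iterations
$$X_{k+1}=X_k(a_kI+b_kAX_k),\qquad a_k,b_k\in\mathbb C,$$
are needed, in exact arithmetic, to reduce the spectral radius of $I-AX_k$ to $1/2$. No symmetry is assumed. The coefficients may depend on a compact set $\Sigma\not\ni0$ containing the spectrum of $AX_0$. We prove that $O(1+\rho)$ iterations suffice, where $\rho$ is the hyperbolic distance from $0$ to $\infty$ in the complement of $\Sigma$. If $\Sigma$ is connected, or has no relatively small components, this cost is optimal up to a constant factor among all polynomial methods. If $\Sigma$ is the spectrum of an $n\times n$ matrix, no Schulz-type method of bounded degree improves on it by more than a factor $O(\log(n+\log\kappa))$, where $\kappa$ is the ratio of the extreme moduli of the eigenvalues. For $1\le\log\kappa\le n$, the worst-case number of iterations is $\sqrt{n\log\kappa}$, up to a factor $O(\log n)$. We also give an explicit rule which uses only Frobenius norms and one random phase. It converges with probability one from every invertible initial matrix. For normal $AX_0$, its expected cost matches the worst-case bound up to logarithmic factors.

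## 1. Introduction and preliminaries

Iterations built from matrix products are among the oldest tools for inverting a matrix. Let $A,X_0\in\mathbb C^{n\times n}$ be invertible, and write $F_k=I-AX_k$ for the residual of an iterate $X_k$. We denote the spectrum, the spectral radius and the Frobenius norm by $\sigma(\cdot)$, $r(\cdot)$ and $\|\cdot\|_F$. The iteration of Schulz [21],
$$X_{k+1}=X_k(2I-AX_k),\tag{1.1}$$
converges quadratically to $A^{-1}$ exactly when $r(F_0)<1$. Its variants of higher order with constant coefficients are analysed in [18], and their cost continues to be improved [20].

A *method of degree $d$ with variable coefficients* has the form
$$X_{k+1}=X_k\,q_k(AX_k),\qquad \deg q_k\le d-1.\tag{1.2}$$
When $X_0$ is a multiple of $A^*$, Pan and Schreiber [17] showed that Chebyshev coefficients roughly halve the number of iterations. They also used special steps to exploit gaps between singular values. For the polar factor, optimal coefficients on a real interval were found in [2], and coefficients adapted to the spectrum are studied in [22, 23].

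Kostadinov, Krstić, Rajković and Petković choose the coefficients by minimizing $\|F_{k+1}\|_F$. This gives the methods **OPM** [12] and **SSHP2** [13], both of degree two. Their experiments show convergence far outside the region $r(F_0)<1$. They suggest that **SSHP2** converges almost globally for symmetric $F_0$, and they ask which method is optimal when more coefficients are allowed. Two general questions lie behind this. From which initial matrices can variable coefficients produce convergence, and how many iterations does the best choice need?

For Krylov methods, the corresponding questions are answered by the Green function of a set containing the spectrum [7]. To our knowledge, no such theory exists for (1.2) with complex spectra. We show that the role of the Green function is taken by the hyperbolic metric.

The matrices $M_k=AX_k$ satisfy $M_{k+1}=p_k(M_k)$ with $p_k(x)=xq_k(x)$. This leads to the following definition.

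**Definition 1.1.** Let $\Sigma\subset\mathbb C\setminus\{0\}$ be nonempty and compact. A *step of degree $d$* is a complex polynomial of degree at most $d$ which vanishes at $0$. A polynomial $P$ *solves* $\Sigma$ if $P(0)=0$ and $|1-P|\le1/2$ on $\Sigma$. We write

- $K_d(\Sigma)$ for the least $k\ge1$ such that a composition of $k$ steps of degree $d$ solves $\Sigma$;
- $D(\Sigma)$ for the least degree of a polynomial which solves $\Sigma$;
- $\kappa(\Sigma)=\max_\Sigma|x|/\min_\Sigma|x|$.

If $\sigma(AX_0)\subset\Sigma$, then $r(F_k)\le1/2$ after $K_d(\Sigma)$ suitable iterations, and (1.1) finishes the computation. The number $D(\Sigma)$ is the analogous iteration count for Krylov methods.

Let $\lambda_\Sigma$ and $h_\Sigma$ be the density and the distance of the hyperbolic metric of curvature $-1$ on $\widehat{\mathbb C}\setminus\Sigma$. Different components are at infinite distance, and $h_\Sigma=0$ if $\Sigma$ has at most two points. Put
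$$\rho(\Sigma)=h_\Sigma(0,\infty).$$
The quantities $K_d,D,\kappa,\rho$ do not change when $\Sigma$ is multiplied by a nonzero scalar. Our results are the following, for fixed $d\ge2$.

**(a)** For every $\Sigma$ we have $K_2\le C(1+\rho)$. If $\rho=\infty$, no polynomial solves $\Sigma$ (Theorem 2.5).

**(b)** If $\Sigma$ is connected, or has no relatively small components, then $K_d\asymp1+\rho\asymp1+\log D$ (Theorem 3.2). On such sets, two coefficients are as efficient as any number of them, up to a constant factor.

**(c)** If $\Sigma$ has at most $n$ points, then $K_d\ge c_d\,\rho/\log(n+\log\kappa)$ (Theorem 3.4). The logarithm cannot be removed (Example 4.3).

**(d)** An explicit randomized method of degree two converges with probability one from every invertible initial matrix (Theorem 3.6). For normal $AX_0$ and $1\le\log\kappa\le n$, it is worst-case optimal up to logarithmic factors.

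Arithmetic is exact throughout, and the coefficients in (a) depend on $\Sigma$. The lower bounds apply to **OPM** and **SSHP2**, but we do not decide the conjecture on **SSHP2** itself.

The letters $c,C$ denote positive constants which may change from line to line. They are absolute unless a dependence is indicated. The open disc with centre $a$ and radius $t$ is $\mathbb D(a,t)$, and $\mathbb D=\mathbb D(0,1)$. We put
$$S_\Sigma=\{\log|x|:x\in\Sigma\},\qquad \Delta(x)=\operatorname{dist}(\log|x|,S_\Sigma).$$
Three standard facts will be used.

**(H1)** By the Schwarz–Pick lemma, meromorphic maps between hyperbolic domains do not increase distances. In particular,
$$h_\Sigma(x,x')\le\log\frac{1+t}{1-t}\quad\text{if }|x-x'|\le t\operatorname{dist}(x,\Sigma),\ t<1.$$
The exponential map gives $\lambda_\Sigma(x)\le2/(|x|\Delta(x))$.

**(H2)** If a Möbius map $T$ sends three points of $\Sigma$ to $0,1,\infty$, then Hempel's inequality [10] gives
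$$\lambda_\Sigma\ge\frac{|T'/T|}{5+|\log|T||}.$$
Hence $\log(5+|\log|T||)$ is $1$-Lipschitz for $h_\Sigma$.

**(H3)** If three points of $\Sigma$ lie within distance $s$ of $x$ and are pairwise at least $\eta s$ apart, then $\lambda_\Sigma(x)\ge c_\eta/s$. This follows from (H2) by sending the two points farthest from $x$ to $0$ and $\infty$.

Section 2 constructs the algorithms and proves the upper bound. Section 3 contains the lower bounds and the analysis of the randomized method. Examples are given in Section 4 and open questions in Section 5.

## 2. Construction of the algorithms

The first algorithm decreases $\rho$ at a fixed average rate per step. Polynomials are not injective, so they need not map the complement of $\Sigma$ into the complement of its image. We therefore need a local form of (H1).

**Lemma 2.1.** *Let $\Sigma$ have at least three points. Let $f$ be meromorphic on the ball $\{h_\Sigma(o,\cdot)<R\}$ and omit a compact set $\Sigma'$ there. If $h_\Sigma(o,z)\le r<R$, then*
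$$h_{\Sigma'}(f(o),f(z))\le r+\log\Big(1+\frac1{R-r}\Big).$$

*Proof.* Let $\pi$ be the universal covering by $\mathbb D$ with $\pi(0)=o$. Then $f\circ\pi$ omits $\Sigma'$ on $\mathbb D(0,\tanh\frac R2)$, and $z$ has a preimage of modulus at most $\tanh\frac r2$. By (H1), the distance is at most
$$\log\frac{\tanh\frac R2+\tanh\frac r2}{\tanh\frac R2-\tanh\frac r2}=\log\frac{\sinh\frac{R+r}2}{\sinh\frac{R-r}2}\le r+\log\frac1{1-e^{-(R-r)}}.$$
Finally, $1/(1-e^{-t})\le1+1/t$ for $t>0$. ∎

In the coordinate $y=1/x$, the step $x\mapsto x(1-ax)$ becomes
$$y\mapsto\frac{y^2}{y-a}=y+a+\frac{a^2}{y-a}.\tag{2.1}$$
This is a translation up to an error of second order. It is also a Joukowski map, injective for $|y-a|>|a|$. The next lemma is a form of Runge's classical shifting of poles, which is related to homotopy methods for inversion [16]. Qualitative approximation by compositions of quadratics is studied in [5].

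**Lemma 2.2.** *Let $0<\delta<1$, let $\Gamma$ be a path from $0$ to $w$ of Euclidean length at most $1/\delta$, and put $E=\{y\in\mathbb C:\operatorname{dist}(y,\Gamma)\ge4\delta\}$. There is a composition $P$ of $N=\lceil\delta^{-4}\rceil$ quadratic steps such that $\Phi(y)=1/P(1/y)$ is injective on $E$ and satisfies $|\Phi(y)+w-y|\le\delta$ there.*

*Proof.* Divide $\Gamma$ into $N$ arcs of equal length by points $0=w_0,\dots,w_N=w$. Apply (2.1) with $a_j=w_j-w_{j+1}$, so that $|a_j|\le1/(\delta N)\le\delta$. Let $y_j$ be the image of $y\in E$ after $j$ steps.

As long as $|y_j+w_j-y|\le\delta$, we have $|y_j-a_j|\ge2\delta>|a_j|$. The next step is then injective, and it increases the error by at most $1/(2\delta^3N^2)$. The total error is at most $1/(2\delta^3N)\le\delta/2$, so induction applies. ∎

In the next two lemmas, $\rho=\rho(\Sigma)$ is finite and $\Sigma$ is scaled so that $1\in\Sigma\subset\overline{\mathbb D}$. We call $\Sigma$ *$\tau$-spread* if it contains three points which are pairwise at least $\tau$ apart.

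**Lemma 2.3.** *If $\Sigma$ is $\tau$-spread, there is a composition $P$ of at most $C_\tau$ quadratic steps which either solves $\Sigma$, or satisfies $0\notin P(\Sigma)$ and $\rho(P(\Sigma))\le\rho-1$.*

*Proof.* Let $\mathcal B=\{h_\Sigma(\infty,\cdot)\le8\}$. For each $a\in\Sigma$, two of the three given points, say $b$ and $b'$, are at distance at least $\tau/2$ from $a$. The map
$$T(x)=\frac{(x-a)(b'-b)}{(x-b)(b'-a)}$$
satisfies $\tau/2\le|T(\infty)|\le4/\tau$. By (H2), $|\log|T||\le C_\tau$ on $\mathcal B$. Hence, for some $c_0=c_0(\tau)\in(0,1]$,
$$\operatorname{dist}(x,\Sigma)\ge c_0,\qquad\lambda_\Sigma(x)\ge c_\tau(1+|x|)^{-2},\qquad x\in\mathcal B.$$
Put $Y=1/\Sigma$ and $\mathcal B^*=\mathcal B\cap\{|x|\ge c_0/4\}$. Passing to $y=1/x$, we find $\delta=\delta(\tau)\le1/20$ such that
$$\operatorname{dist}(y,Y)\ge20\delta,\qquad\lambda_Y(y)\ge8\delta,\qquad 1/y\in\mathcal B^*.\tag{2.2}$$
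Let $\gamma:[0,\rho]\to\widehat{\mathbb C}\setminus Y$ be a shortest geodesic from $y=0$ to $y=\infty$, with unit speed. By (2.2), Lemma 2.2 applies to every initial arc of $\gamma$ which stays in $1/\mathcal B^*$, and $Y\subset E$.

Suppose that $\rho<8$. Then $0\in\mathcal B$, so $|y|\le1/c_0$ on $Y$. Follow $\gamma$ to its first point $w$ with $|w|=4/c_0$. Lemma 2.2 gives $|\Phi+w|\le|w|/3$ on $Y$. Thus $|1+w/\Phi|\le1/2$ on $Y$, and $-wP$ solves $\Sigma$.

Suppose that $\rho\ge8$. A point of $\mathcal B\setminus\mathcal B^*$ is at distance less than $1$ from $x=0$, by (H1). Hence $\mathcal B^*$ contains the ball of radius $7$ about $x=\infty$. Apply Lemma 2.2 to $\Gamma=\gamma([0,4])$, and put $w=\gamma(4)$ and $z=\gamma(5)$.

By (2.2) and (H1), every point of $\mathbb C\setminus E$ is within hyperbolic distance $\log\frac32<\frac12$ of $\Gamma$. So the ball of radius $\rho-\frac92$ about $y=\infty$ lies in $E\cup\{\infty\}$. By injectivity, $\Phi$ omits $\Phi(Y)$ on this ball. Lemma 2.1 gives
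$$h_{\Phi(Y)}(\infty,\Phi(z))\le\rho-5+\log3.$$
The set $\Phi(Y)+w$ lies within $\delta$ of $Y$. By (2.2), the map $y\mapsto y-w$ therefore omits $\Phi(Y)$ on the ball of radius $3$ about $w$. Also $h_Y(w,\Phi(z)+w)\le2$, because $|\Phi(z)+w-z|\le\delta$. Lemma 2.1 gives
$$h_{\Phi(Y)}(0,\Phi(z))\le2+\log2.$$
Adding the two estimates, we obtain $\rho(P(\Sigma))\le\rho-3+\log6<\rho-1$. ∎

If $\Sigma$ is not spread, small steps may gain very little. In that case we contract the cluster at $1$ and then take one long step. For real spectra, this idea goes back to [17].

**Lemma 2.4.** *There is an absolute $\tau>0$ with the following property. If $\Sigma$ is not $\tau$-spread, then either $K_2(\Sigma)\le C(1+\rho)$, or a composition $P$ of $k\ge1$ quadratic steps satisfies $0\notin P(\Sigma)$ and $\rho(P(\Sigma))\le\rho-k/4$.*

*Proof.* The constants in this proof do not depend on $\tau$, which is taken sufficiently small.

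If $\Sigma\subset\mathbb D(1,\tau)$, the identity solves it. Otherwise $\Sigma\subset\mathbb D(1,\tau)\cup\mathbb D(a,\tau)$ for some $a\in\Sigma$. If $|a|\ge4\tau$, the step $1-(1-x)(1-x/a)$ solves $\Sigma$. We may therefore assume that
$$\Sigma=\Sigma_0\cup\Sigma_1,\qquad\emptyset\ne\Sigma_0\subset\mathbb D(0,5\tau),\qquad\Sigma_1\subset\mathbb D(1,\tau).$$
Let $b\in\Sigma_0$ have maximal modulus $u$, and let $v=\max_{\Sigma_1}|x-1|$. Take the least $m\ge0$ such that $N=2^m$ satisfies $v^N\le u/10$. If $m\ge1$, then
$$N<\frac{2\log(10/u)}{\log(1/v)}.\tag{2.3}$$
In all cases $N\le\log(1/u)$. For $\mu\in\{1,10\}$ put
$$Q=1-(1-x)^N,\qquad P=\mu Q+\frac{Q(1-Q)}{Nb}.\tag{2.4}$$
This is a composition of $m$ steps (1.1) and one further quadratic step. On $\Sigma_1$ we have $|P-\mu|\le1/4$. For $|\zeta|\le4$ we have $P(b\zeta)=\zeta+O(Nu)$, and $Nu\to0$ as $\tau\to0$. Hence $P$ is injective for $|x|\le3u$, and $|P(x)-x/b|\le1/4$ there.

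*Case 1: $|x-b|\le u/4$ on $\Sigma_0$.* With $\mu=1$, the polynomial $P$ solves $\Sigma$. If $m\ge1$, choose $b'\in\Sigma_1$ with $|b'-1|=v$, and let $T$ send $1,b',b$ to $0,1,\infty$. Then $|T(\infty)|\asymp1/v$ and $|T(0)|\asymp1/(uv)$. By (H2) and (2.3), $\rho\ge m\log2-C$. This is the first alternative.

*Case 2: $|b'-b|>u/4$ for some $b'\in\Sigma_0$.* Take $\mu=10$, and let $T$ send $b,b',1$ to $0,1,\infty$. Then $|T(\infty)|\asymp1/u$. On the annulus $2u\le|x|\le3u$ we have $|T|\asymp1$ and $|T'/T|\asymp1/u$.

Let $z$ be a point of the circle $|x|=2u$ which minimizes $r=h_\Sigma(0,z)$. By (H2),
$$r\le\rho-\log\log(1/u)+C,$$
and the ball of radius $r+c$ about $0$ lies in $\mathbb D(0,3u)$. The polynomial $P$ omits $P(\Sigma)$ on this ball, so Lemma 2.1 gives $h_{P(\Sigma)}(0,P(z))\le r+C$.

The set $P(\Sigma)$ lies in the fixed set $\overline{\mathbb D}(0,\frac54)\cup\overline{\mathbb D}(10,\frac14)$, while $\frac74\le|P(z)|\le\frac94$. Hence $h_{P(\Sigma)}(P(z),\infty)\le C$. For small $\tau$ it follows that
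$$\rho(P(\Sigma))\le\rho-\tfrac12\log\log(1/u),\qquad k=m+1\le2\log\log(1/u).\qquad∎$$

The two lemmas define the *geodesic Schulz method* **GSM**. Each polynomial step is carried out on the matrices through (1.2), and scalar factors are absorbed into the following step.

> **Algorithm 1: GSM method**
>
> **Data:** $A$, $X_0$ and a compact set $\Sigma\supset\sigma(AX_0)$ with $0\notin\Sigma$ and $\rho(\Sigma)<\infty$.
>
> 1. Scale the iterate and $\Sigma$ so that $1\in\Sigma\subset\overline{\mathbb D}$.
> 2. Take $P$ from Lemma 2.3 if $\Sigma$ is $\tau$-spread, and from the proof of Lemma 2.4 otherwise. Perform its steps.
> 3. If $P$ solves $\Sigma$, continue with (1.1). Otherwise replace $\Sigma$ by $P(\Sigma)$ and return to 1.

**Theorem 2.5.** *There is an absolute constant $C$ such that every nonempty compact $\Sigma\subset\mathbb C\setminus\{0\}$ satisfies*
$$K_2(\Sigma)\le C\,(1+\rho(\Sigma)).$$
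*If $\rho(\Sigma)=\infty$, no polynomial solves $\Sigma$.*

*Proof.* Fix $\tau$ as in Lemma 2.4. A round of Algorithm 1 which does not solve the current set decreases $\rho$ by at least $c$ times its number of steps. Since $\rho\ge0$, these rounds use at most $\rho(\Sigma)/c$ steps. The final round uses at most $C(1+\rho(\Sigma))$ steps.

If $\rho(\Sigma)=\infty$, then $0$ lies in a bounded component of $\mathbb C\setminus\Sigma$. The maximum principle then gives $\max_\Sigma|1-P|\ge1$ whenever $P(0)=0$. ∎

Our second algorithm needs no information about the spectrum. It replaces the geodesic by a random direction. A random phase is a familiar way to avoid singularities in continuation methods [15]; see also [11]. We call the result the *rotated damped Schulz method* **RDS**. Like **SSHP2**, it uses three matrix products per iteration.

> **Algorithm 2: RDS method**
>
> **Data:** invertible matrices $A$ and $X$.
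>
> 1. Draw $\vartheta$ uniformly from $[0,2\pi)$. Put $X_0=e^{i\vartheta}X/(2\|AX\|_F)$ and $t_0=0$.
> 2. While $\|F_k\|_F>1/2$, compute
> $$\omega_k=\tfrac1{32}\min\Big\{1,\ \sqrt{(1+t_k)/n},\ \|F_k-F_k^2\|_F^{-1/2}\Big\},$$
> $$X_{k+1}=X_k(I+\omega_kF_k),\qquad t_{k+1}=t_k+\omega_k.$$
> 3. Continue with (1.1).

## 3. Optimality and convergence analysis

### 3.1. Sets without small components

For $0<\eta\le1$, we call $\Sigma$ *$\eta$-solid* if every $x\in\Sigma$ lies in a connected component of diameter at least $\eta|x|$. The next two proofs combine a Hardy inequality with exponential weights, following ideas of Agmon [1], Ancona [3] and Fernández [8]. Integrals are taken with respect to area.

**Lemma 3.1.** *If $\Sigma$ is $\eta$-solid, every real Lipschitz function $f$ with compact support in $\mathbb C\setminus\Sigma$ satisfies*
$$\int f^2\lambda_\Sigma^2\le C_\eta\int|\nabla f|^2.$$

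*Proof.* For $s\in S_\Sigma$, the annulus $|\log|x|-s|<3$ contains a continuum in $\Sigma$ of diameter at least $\eta e^s/2$. In the coordinates $(\log|x|,\arg x)$, one of the two projections of this continuum has length at least $c\eta$.

Integrate first along the coordinate lines which meet the continuum, and then along the perpendicular lines. This gives $\int f^2|x|^{-2}\le C_\eta\int|\nabla f|^2$ on the annulus. Summing over a maximal $1$-separated subset of $S_\Sigma$, we obtain
$$\int_{\Delta<2}f^2|x|^{-2}\le C_\eta\int|\nabla f|^2.\tag{3.1}$$

On $\{\Delta\ge1\}$ we use $\lambda_\Sigma\le2/(|x|\Delta)$. Along each ray, apply the one-dimensional Hardy inequality to $f\min\{1,\Delta\}$ on the components of $\mathbb R\setminus S_\Sigma$. Together with (3.1), this bounds the integral over $\{\Delta\ge1\}$.

Cover $\{\Delta<1\}$ by discs $\mathbb D(z,\eta|z|/20)$ whose doubles have bounded overlap and lie in $\{\Delta<2\}$. Such a double $V$ contains no whole component of $\Sigma$. Hence every component $U$ of $V\setminus\Sigma$ is simply connected.

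By conformal invariance, Hardy's inequality for the half-plane gives $\int g^2\lambda_\Sigma^2\le4\int|\nabla g|^2$ for $g$ compactly supported in $U$. Apply this to $f$ times a cutoff for $V$ with gradient at most $C/(\eta|z|)$. Summing over the discs and using (3.1) completes the proof. ∎

**Theorem 3.2.** *If $\Sigma$ is $\eta$-solid, then $\rho(\Sigma)\le C_\eta(1+\log D(\Sigma))$. Consequently, for every $d\ge2$,*
$$K_d(\Sigma)\asymp1+\rho(\Sigma)\asymp1+\log D(\Sigma),\tag{3.2}$$
*with constants depending only on $d$ and $\eta$. For connected $\Sigma$, (3.2) holds with constants depending only on $d$.*

*Proof.* Assume that $\max_\Sigma|x|=1$, and let $P$ solve $\Sigma$ with degree $D$. Put $u=\log^+(\frac32|1-P|)$ and $\lambda=\lambda_\Sigma$. The function $u$ is subharmonic and locally Lipschitz, and $u(0)=\log\frac32$. It vanishes near $\Sigma$ and on the bounded components of its complement.

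The capacity of $\Sigma$ is at least $\eta/4$. The Bernstein–Walsh inequality [19] therefore gives $u\le D\log(16/\eta)$ for $|x|\le3$.

Let $\psi$ be locally Lipschitz on the unbounded component of $\mathbb C\setminus\Sigma$ and vanish for $|x|\ge3$. By subharmonicity,
$$\int|\nabla(\psi u)|^2=\int u^2|\nabla\psi|^2+\int\nabla u\cdot\nabla(\psi^2u)\le\int u^2|\nabla\psi|^2.$$
Lemma 3.1 now gives a constant $C_1=C_1(\eta)$ such that
$$\|\psi u\lambda\|_{L^2}\le C_1\|u\nabla\psi\|_{L^2}.\tag{3.3}$$
Taking a cutoff for $\psi$, we get $\|u\lambda\|_{L^2(|x|<2)}\le C_\eta D$.

Next let $t(x)$ be the hyperbolic distance from $x$ to $\{|x|\ge2\}$. Take $\psi=e^{\alpha t}-1$ with $\alpha=1/(2C_1)$. Then $|\nabla\psi|\le\alpha(\psi+1)\lambda$, and $\psi=0$ for $|x|\ge2$. So (3.3) yields $\|\psi u\lambda\|_{L^2}\le\|u\lambda\|_{L^2(|x|<2)}$, and hence
$$\|e^{\alpha t}u\lambda\|_{L^2(|x|<2)}\le C_\eta D.\tag{3.4}$$
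Let $r_0=\min_\Sigma|x|$. On $\mathbb D(0,r_0/2)$ we have $t\ge\rho-2\log3$ by (H1), and $\lambda\ge c_\eta/r_0$ by (H3). The mean of $u^2$ over this disc is at least $u(0)^2$. Thus (3.4) gives $e^{\alpha\rho}\le C_\eta D$, which is the first claim.

Relation (3.2) follows from $D\le d^{K_d}$, $K_d\le K_2$ and Theorem 2.5. Finally, a connected $\Sigma$ which is not $\frac12$-solid lies in a disc $\overline{\mathbb D}(a,|a|/2)$. In that case $K_d=D=1$ and $\rho\le\log3$. ∎

One matrix product at most doubles the degree of a matrix polynomial. Every scheme of products and linear combinations which evaluates a polynomial solving $\Sigma$ therefore needs at least $\log_2D(\Sigma)$ products. On solid sets, **GSM** is within a constant factor of all such schemes.

### 3.2. The exact spectrum

A method which knows the eigenvalues exactly can merge them, and the degree then gives little information. In fact, a set with at most $n$ points, $n\ge2$, satisfies
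$$K_2(\Sigma)\le n-1.\tag{3.5}$$
To see this, note that two points $a,b$ are solved by $1-(1-x/a)(1-x/b)$. If there are more points, choose a real linear functional which is injective on $\Sigma$ and positive at two or more of them. Let $a,b$ give its two largest values. Then $a+b\notin\Sigma$, so the step $x(a+b-x)$ merges $a$ and $b$ and has no zero in $\Sigma$.

We shall show that the gain from all such steps is at most logarithmic. For finite $\Sigma$, put $\Omega=\mathbb C\setminus(\Sigma\cup\{0\})$. We use the Hahn metric [9, 14] of $\Omega$, with density
$$H(x)=\inf\{2/|f'(0)|:\ f:\mathbb D\to\Omega\text{ holomorphic and injective},\ f(0)=x\}.$$
By (H1) and Koebe's theorem,
$$\lambda_\Sigma\le H,\qquad\frac1{2\operatorname{dist}(x,\partial\Omega)}\le H(x)\le\frac2{\operatorname{dist}(x,\partial\Omega)}\le\frac C{|x|\min\{1,\Delta(x)\}}.\tag{3.6}$$

Let $p$ be a step of degree $d$ with $0\notin\Sigma'=p(\Sigma)$. Let $\Omega'$ and $H'$ be the domain and the metric associated with $\Sigma'$. An injective holomorphic map $f:\mathbb D\to\Omega'$ sends $\mathbb D(0,\tanh\frac t2)$ into the $H'$-ball of radius $t$ about $f(0)$. Lifting this restriction through $p$ gives
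$$H(x)\le\coth(t/2)\,H'(p(x))\,|p'(x)|.\tag{3.7}$$
The lift exists if the $H'$-ball of radius $t$ about $p(x)$ contains no critical value. It also exists if this ball lies in a disc on which the branch of $p^{-1}$ through $x$ is holomorphic.

**Lemma 3.3.** *Let $w_0,w_1\in\Omega'$ be at $H'$-distance $\ell$, and let $p(x_0)=w_0$. Then $x_0$ is joined to a preimage of $w_1$ by a path in $\Omega$ of $H$-length at most $\ell+C_d$.*

*Proof.* Take a polygonal path from $w_0$ to $w_1$ of length at most $\ell+\frac1{20}$, parametrized by $H'$-length. Lift it starting at $x_0$.

Let $v\in\Omega'$ be a critical value. There are at most $d-1$ of these. Since the path is almost shortest, the times at which it is within distance $t$ of $v$ span an interval of length at most $2t+\frac1{20}$. Let $J_v$ be this interval for $t=\frac1{20}$. The function $\coth(t/2)-1$ decays exponentially. By (3.7), the parts of the lift outside the intervals $J_v$ have total length at most $\ell+C_d$.

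On $J_v$ the path stays within $H'$-distance $\frac18$ of $v$. By (3.6), it stays in $\mathbb D(v,R/2)$, where $R=\operatorname{dist}(v,\partial\Omega')$. Its lift lies in a component $U\subset\Omega$ of $p^{-1}(\mathbb D(v,R))$, and $U$ is simply connected by the maximum principle.

In conformal coordinates, $p|_U$ is a Blaschke product of degree at most $d$. Where its modulus is at most $\frac12$, one of its factors has modulus at most $2^{-1/d}$. So the lifted arc is covered by $d$ hyperbolic discs of $U$ of radius $C_d$. Being connected, it has diameter at most $C_d$ in the hyperbolic metric of $U$, which dominates $H$. Replace these arcs by short paths. ∎

**Theorem 3.4.** *Let $d\ge2$ and $n\ge3$. If $\Sigma$ has at most $n$ points, then*
$$K_d(\Sigma)\ \ge\ c_d\,\frac{\rho(\Sigma)}{\log(n+\log\kappa(\Sigma))}.$$

*Proof.* We run an optimal method backwards and construct a short path from $0$ to $\infty$. The path is kept in pieces, one for each annulus of a family covering the current set. In this proof all constants may depend on $d$.

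*Covers and their cost.* A *cover* of $\Sigma$ is a finite family of compact intervals, at mutual distance at least $4$, whose union contains $S_\Sigma$. For an interval $J=[a,b]$ of a cover, let $\ell(J)$ be the $H$-distance between the circles $\log|x|=a-1$ and $\log|x|=b+1$. Put
$$W(J)=\ell(J)+\beta\log(1+n|J|),\qquad\operatorname{cost}(J)=B+\max\{B,W(J)\}.$$
The cost of a cover is the sum of the costs of its intervals.

The parameters are chosen in the following order. First take $G=C_0\log n\ge4$ and $\epsilon=2de^{-G}$, with $C_0$ so large that
$$\epsilon\le\frac1{10dn^2},\qquad2de^{-G/4}<1,\qquad\coth\frac G8\le1+\frac1n.$$
Next take a large constant $\beta$. Finally take $B=C_2\log n$ with $C_2$ large.

Some ray has angular distance at least $\pi/n$ from all points of $\Sigma$, and on this ray $H\le Cn/|x|$. Together with (3.6), this shows that $\ell(J)\le C\log n$ when $|J|\le3/n$. By the choice of $B$,
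$$\operatorname{cost}(J)=2B\qquad\text{if }|J|\le3/n.\tag{3.8}$$

*Claim.* If $\Sigma'=p(\Sigma)$ has a cover of cost $Z$, then $\Sigma$ has a cover of cost at most $(1+2/n)(Z+4dB)$.

Write $p(x)=p_*\prod_i(x-z_i)$ and define
$$\theta(s)=\log|p_*|+\sum_i\max\{s,\log|z_i|\}.$$
This function is piecewise linear, with integer slopes between $1$ and $d$. Its break points are $s_i=\log|z_i|$ for $z_i\ne0$. If $\log|x|$ is at distance at least $t\ge1$ from every break point, then
$$\big|\log|p(x)|-\theta(\log|x|)\big|<2de^{-t}.\tag{3.9}$$

*Coarsening.* Adjoin to the cover of $\Sigma'$ the *zones* $\theta([s_i-G,s_i+G])$. Then fill all gaps shorter than $10d$. Consider a resulting interval $J'$ which contains $m$ of the old intervals $J_1,\dots,J_m$. Its remaining length is $u\le C(m+\log n)$.

Join paths for the old intervals by radial and circular arcs on which $\Delta\ge1$. By (3.6) and the subadditivity of $t\mapsto\log(1+nt)$,
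$$W(J')\le\sum_iW(J_i)+C_3(m+\log n),$$
where $C_3$ does not depend on $B$. Take $B\ge3C_3\log n$. If $m\ge2$, the saving $(m-1)B$ pays for the last term. If $m=1$ and $J'$ contains no zone, nothing has changed. There are at most $d-1$ other intervals, and each adds at most $3B$. Thus the coarsened cover has cost at most $Z+3dB$.

*Pulling back.* To each coarsened interval $J'=[a',b']$ assign
$$J=[\theta^{-1}(a')-\epsilon,\ \theta^{-1}(b')+\epsilon].$$
These intervals are at mutual distance at least $4$. They contain every point within $G$ of a break point, and by (3.9) they contain the rest of $S_\Sigma$. So they form a cover of $\Sigma$.

Put $s_-=\theta^{-1}(a'-1)+\epsilon$ and $s_+=\theta^{-1}(b'+1)-\epsilon$. By (3.9) and Rouché's theorem, each point of the circle $\log|w|=a'-1$ has a preimage with $\log|x|<s_-$. By (3.9) and the maximum principle, all preimages of the circle $\log|w|=b'+1$ have $\log|x|>s_+$.

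Lemma 3.3 therefore gives a path across the annulus $s_-\le\log|x|\le s_+$. Extend it radially through a region where $\Delta\ge1/(2d)$. This yields
$$\ell(J)\le\ell(J')+C_4,\qquad|J|\le|J'|+2\epsilon,\tag{3.10}$$
where $C_4$ depends only on $d$. There are three cases.

(i) *$J'$ contains a zone.* By (3.10), the cost increases by at most $C_4+\beta\le B$. This case occurs at most $d-1$ times.

(ii) *$J'$ contains no zone, and $\theta$ has slope at least $2$ on $J$.* Then $|J|\le|J'|/2+2\epsilon$. If $|J|\le3/n$, the cost does not increase, by (3.8). Otherwise $1+n|J'|\ge\frac32(1+n|J|)$. The cost again does not increase, provided that $\beta\log\frac32\ge C_4$.

(iii) *$J'$ contains no zone, and $\theta$ has slope $1$ on $J$.* Then $0$ is a simple zero of $p$, and $J$ lies to the left of the least break point $s_1$. By (3.9) and Rouché's theorem, $p$ has a holomorphic inverse branch fixing $0$ on the disc $\log|w|<\theta(s_1)-G/2$. This branch selects the unique preimage with $\log|x|<s_1-G/4$. If $p$ is linear, the disc is the whole plane.

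Paths defining $\ell(J')$ may be taken in the region $\log|w|\le b'+1\le\theta(s_1)-G$. Since $H'(w)\ge1/(2|w|)$, they stay at $H'$-distance at least $G/4$ from the complement of the disc. By (3.7), their lifts are longer by a factor at most $1+1/n$. The radial extensions now have logarithmic length $2\epsilon$. Hence $\operatorname{cost}(J)\le(1+2/n)\operatorname{cost}(J')$.

Summing over the intervals proves the claim.

*Conclusion.* Let $K=K_d(\Sigma)$. Then $K<n$ by (3.5). None of the intermediate sets of an optimal method contains $0$. The final set lies in $\overline{\mathbb D}(1,\frac12)$, and its cover $\{[-1,1]\}$ has cost $2B$, as the negative real axis shows. Applying the claim $K$ times gives a cover of $\Sigma$ of cost at most $CKB$.

This cover has at most $CK$ intervals, and $\sum\ell(J)\le CK\log n$. Discard the intervals which miss $S_\Sigma$. The gaps between the others have length at most $\log\kappa$. By (H1), consecutive crossing paths can be joined with hyperbolic length at most $C\log(2+\log\kappa)$. The two ends can be joined to $0$ and $\infty$ with length at most $C$. Since $\lambda_\Sigma\le H$, we obtain $\rho\le CK\log(n+\log\kappa)$. ∎

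**Corollary 3.5.** *Let $d\ge2$, $n\ge3$ and $1\le L\le n$. The maximum of $K_d(\Sigma)$, over all sets with at most $n$ points and $\log\kappa(\Sigma)\le L$, lies between $c_d\sqrt{nL}/\log n$ and $C\sqrt{nL}$.*

*Proof.* Scale so that $S_\Sigma\subset[0,L]$. By the Gauss–Bonnet theorem, $\widehat{\mathbb C}\setminus\Sigma$ has hyperbolic area at most $2\pi n$. By the Cauchy–Schwarz inequality, the radial segments $-1\le\log|x|\le L+1$ have mean hyperbolic length at most $\sqrt{n(L+2)}$. Their ends are within distance $1$ of $0$ and $\infty$. Hence
$$\rho(\Sigma)\le\sqrt{n(L+2)}+2,\tag{3.11}$$
and Theorem 2.5 gives the upper bound.

For the lower bound, put $N=\lceil7\sqrt{n/L}\,\rceil$ and $m=\lfloor n/N\rfloor$. If $m<3$, then $nL$ is bounded and the claim is trivial. Otherwise take
$$\Sigma=\{e^{2\pi(j+il)/N}:\ 0\le j<m,\ 0\le l<N\}.$$
This set is admissible. By (H3), $\lambda_\Sigma(x)\ge cN/|x|$ for $0\le\log|x|\le2\pi(m-1)/N$. Thus $\rho\ge cm\ge c\sqrt{nL}$, and Theorem 3.4 applies. ∎

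### 3.3. Global convergence of the RDS method

**Theorem 3.6.** *Let $A,X\in\mathbb C^{n\times n}$ be invertible.*

**(a)** *For all but at most $n$ values of $\vartheta$, Algorithm 2 performs finitely many damped steps and then converges quadratically to $A^{-1}$.*

**(b)** *Suppose that $AX=V\Lambda V^{-1}$ with $\Lambda$ diagonal. Put $\chi=\|V\|_2\|V^{-1}\|_2$, $\kappa=\kappa(\sigma(AX))$ and $L=\log(2n\chi\kappa)$. Then the expected number of damped steps is at most $C(\chi^2\sqrt{nL}+L)$. For normal $AX$, one may take $\chi=1$.*

*Proof.* Follow one eigenvalue $m_k$ of $AX_k$ through the damped steps. It satisfies
$$m_{k+1}=m_k+\omega_km_k(1-m_k),\qquad0<|m_0|\le\tfrac12.$$
Put $v_k=|m_k(1-m_k)|$ and $\xi_k=\omega_k^2v_k$. Since $v_k\le\|F_k-F_k^2\|_F$, we have $\xi_k\le2^{-10}$. Both $\omega_k|m_k|$ and $\omega_k|1-m_k|$ are at most $\omega_k(1+\sqrt{v_k})\le\frac1{16}$. In particular, $m_k$ never equals $0$ or $1$.

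Write $z_k=m_k/(m_k-1)=e^{s_k\pm i\phi_k}$ with $\phi_k\in[0,\pi]$. Direct computation gives
$$\frac{z_{k+1}}{z_k}=1+\frac{\omega_k}{1-\omega_km_k},\qquad|\operatorname{Im}m_k|=v_k\sin\phi_k,\qquad v_k=\frac1{2\cosh s_k-2\cos\phi_k}.$$
The first quotient has real part at least $1+\frac{16}{17}\omega_k$. Its imaginary part has modulus at most $(\frac{16}{15})^2\xi_k\phi_k$. Consequently,
$$s_{k+1}\ge s_k+\frac{\omega_k}2,\qquad\phi_{k+1}\ge\phi_ke^{-2\xi_k},\qquad v_k\le\min\{s_k^{-2},3\phi_k^{-2}\}.\tag{3.12}$$
We have $\phi_0=0$ only when $m_0<0$. This excludes one value of $\vartheta$ for each eigenvalue. Assume from now on that $\phi_0>0$.

Consider a finite initial run of damped steps in which $\omega_k\le\varepsilon$. Put $\Xi=\sum\xi_k$ and $\phi_*=\phi_0e^{-2\Xi}$, so that $\phi_k\ge\phi_*$ throughout the run. Among the steps with $s_k$ in an interval of length $l$, all but the last satisfy $\sum\omega_k\le2l$. We split the steps into three groups.

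- Steps with $l\le\pm s_k<2l$ and $l\ge\varepsilon$ contribute at most $3\varepsilon/l$ to $\Xi$, for each sign. Hence all steps with $|s_k|\ge\varepsilon$ contribute at most $12$.
- For every $l$, the steps with $l\le\pm s_k<2l$ contribute at most $\frac1{16}+2^{-10}<\frac1{15}$ for each sign, because $\xi_k\le\omega_k\sqrt{v_k}/32$. We use this for $l=2^{-j}\varepsilon$ with $1\le j\le\lceil\log_2^+(\varepsilon/\phi_*)\rceil$.
- The remaining steps have $|s_k|<\phi_*$. Since $v_k\le3\phi_*^{-2}$, they contribute at most $1$ in the same way.

Thus $\Xi\le14+\frac15\big(\log^+(\varepsilon/\phi_0)+2\Xi\big)$, which gives
$$\Xi\le24+\log^+(\varepsilon/\phi_0).\tag{3.13}$$

**(a)** Suppose that the damped phase never ends. By (3.13) with $\varepsilon=1$, the angles $\phi_k$ stay away from $0$. So the eigenvalues stay bounded.

Suppose also that $\sum\omega_k<\infty$. On a Jordan block of $AX$ with nilpotent part $N$, write $AX_k=\sum_jc_{j,k}N^j$, where $c_{0,k}=m_k$. For $j\ge1$,
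$$c_{j,k+1}=\big(1+\omega_k(1-2m_k)\big)c_{j,k}-\omega_k\sum_{0<i<j}c_{i,k}c_{j-i,k}.$$
Induction on $j$ shows that all these coefficients are bounded. Then $\omega_k$ is bounded below, a contradiction.

Hence $\sum\omega_k=\infty$. By (3.12), $s_k\to\infty$ for every eigenvalue, so $r(F_{k_0})<\frac12$ for some $k_0$. Now $F_{k+1}=(1-\omega_k)F_k+\omega_kF_k^2$. The corresponding scalar map multiplies moduli by at most $1-\omega_k/2$ on $\overline{\mathbb D}(0,\frac12)$. By Cauchy's integral formula, $F_k\to0$. So the damped phase does end, and then (1.1) converges quadratically.

**(b)** Every polynomial $f$ satisfies $\|f(AX)\|_F\le\chi\|f(\Lambda)\|_F$. In particular, $|m_0|\ge1/(2\chi\kappa\sqrt n)$. Since $|1-m_k|=1/|z_k-1|$, (3.12) shows that $\|F_k\|_F\le\frac12$ once $t_k\ge t_*:=CL$. Hence all damped steps have $t_k<t_*$ and $\omega_k\le\varepsilon:=\sqrt{(1+t_*)/n}$.

Classify the steps by the entry which attains the minimum in $\omega_k$. The first entry does so at most $32t_*+1$ times. Each time the second entry does so, $\sqrt{1+t_k}$ increases by at least $c/\sqrt n$. This happens at most $C\sqrt{nL}$ times.

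When the third entry attains the minimum,
$$2^{-20}=\omega_k^4\|F_k-F_k^2\|_F^2\le\chi^2\sum\xi_k^2,$$
where the sum runs over the $n$ eigenvalues. It therefore suffices to prove that $\mathbb E\sum_k\xi_k^2\le C\varepsilon$ for each eigenvalue.

If $\phi_0\le\varepsilon$, then $\sum_k\xi_k^2\le24+\log(\varepsilon/\phi_0)$ by (3.13). If $\phi_0>\varepsilon$, then $\Xi\le24$ and $\phi_k\ge c\phi_0$. In that case $\xi_k\le C\varepsilon^2/\phi_0^2$, and so $\sum_k\xi_k^2\le C\varepsilon^2/\phi_0^2$.

As $\vartheta$ runs over $[0,2\pi)$, the point $z_0$ winds once around the origin, with angular speed $\operatorname{Re}\frac1{1-m_0}\ge\frac23$. Thus $\phi_0$ has density at most $1$. Integrating the two bounds completes the proof. ∎

## 4. Examples and comparison of the bounds

**Example 4.1 (intervals).** The map $\sqrt{(x-\kappa)/(x-1)}$ sends the complement of $[1,\kappa]$ onto a half-plane. It gives $\rho([1,\kappa])=\frac12\log\kappa$. Theorem 3.2 thus recovers the order $\log\kappa$ of [17], and $e^{2\rho}$ extends the condition number to arbitrary spectral sets. The choice $X_0=A^*$ always leads to this case. The larger counts in Corollary 3.5 come from initial matrices for which the eigenvalues of $AX_0$ surround the origin.

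**Example 4.2 (unitary matrices).** The arc $\Sigma=\{e^{i\phi}:|\phi|\le\pi-\delta\}$ has capacity $\cos(\delta/2)$. Hence $\tanh(\rho/2)=\cos(\delta/2)$, that is, $\rho=2\log\cot(\delta/4)$.

The spectrum of a unitary matrix of order $n\ge2$ lies on a rotated arc with $\delta=\pi/n$. So **GSM** needs $O(\log n)$ steps from $X_0=I$. By contrast, (1.1) fails for every multiple of $I$ when $0$ lies in the convex hull of the spectrum. Matrix–vector methods without the transpose need $\Omega(n)$ products for orthogonal matrices in the worst case [6].

**Example 4.3 (sharpness of Theorem 3.4).** Let $m$ be large, $N=2^m$ and $G\ge N$. Put $x_j=e^{Gj}$ and
$$\Sigma=\{x:\ x^N\in\{x_0,\dots,x_{m-1}\}\}.$$
Then $n=mN$ and $\log(n+\log\kappa)\le3\log G$. After $m$ squarings only $m$ points remain, so $K_2(\Sigma)<2m$ by (3.5).

By (H1), $\rho(\Sigma)\ge\rho(\{x_0,\dots,x_{m-1}\})$. Apply (H2) to the points $x_{j-1},x_j,x_{j+1}$. Crossing the annulus $x_j\le|x|\le x_je^{G/2}$ then costs at least $\log G-C$. Therefore
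$$\rho(\Sigma)\ge(m-2)(\log G-C)\ge c\,K_2(\Sigma)\log(n+\log\kappa).$$

**Example 4.4 (random matrices).** Let $A$ have independent entries, uniform on $[-1,1]$, as in the experiments of [13]. Take $X_0=\sqrt{3/n}\,I$ and fix $\varepsilon>0$. By [4, Theorem 2.2 and Lemma 5.2], the following hold with probability tending to one. Every disc of radius $n^{-1/2+\varepsilon}$ centred in $\mathbb D(0,\frac34)$ contains an eigenvalue of $AX_0$, and $\log\kappa\le n^\varepsilon$.

By (H3) and (3.11), $cn^{1/2-\varepsilon}\le\rho\le Cn^{1/2+\varepsilon}$. Theorems 2.5 and 3.4 give
$$K_d(\sigma(AX_0))=n^{1/2+o(1)}\quad\text{in probability, for every fixed }d\ge2.$$
In particular, **OPM** and **SSHP2** need at least $n^{1/2-o(1)}$ iterations from this initial matrix.

## 5. Conclusion and further research

With two variable complex coefficients, the Schulz iteration can be made to converge from every invertible initial matrix. The optimal number of iterations is the hyperbolic distance from $0$ to $\infty$ in the complement of the spectral set. This holds up to a constant factor for connected and solid sets, and up to a logarithmic factor for the exact spectrum. A larger fixed number of coefficients does not change these bounds.

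The constants in our proofs are large and have not been optimized. We make no claim about running times or rounding errors. The following questions remain open.

- For connected $\Sigma$, what is the least constant $C$ such that $K_2\le(C+o(1))\rho$ as $\rho\to\infty$?
- Can the factor $\log n$ be removed from Corollary 3.5?
- Do real coefficients suffice in Theorem 2.5 when $\Sigma$ is symmetric about the real axis?
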